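\documentclass{ifacconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}

\title{How Much Knowing the Order Improves Markov Parameter Identification for Slow Real-Pole Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how far the Chebyshev identification algorithm of Li and Mo, which ignores the system order $n$, can be improved by algorithms that know it. We consider Single Input Single Output (SISO) systems with real poles and $\ell_1$-bounded residues, whose first $T$ Markov parameters are observed in white Gaussian noise. For finite samples, we show that the worst case under an order constraint solves an order-free Chebyshev problem on a shorter interval. We then let the signal-to-noise ratio $e^{2L}$ grow, with $T\gg L$, $2n/L\to\nu\in(0,\infty]$, and a pole radius $\rho\le1$ such that $T\log(1/\rho)/L$ converges. In this regime we obtain the exact minimax error exponent in terms of elliptic integrals. Knowing the order improves the exponent of an extrapolated Markov parameter if and only if $\nu$ is finite. The shortest episode from which the whole impulse response can be identified at the parametric rate, up to a factor $e^{o(L)}$, is given by a Jacobi theta function of $\nu$.
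\end{abstract}

\end{frontmatter}

\section{Introduction}
The input-output behavior of a Linear Time-Invariant (LTI) system is described by its Markov parameters. An experiment reveals only finitely many of them, and for a slow system the unobserved ones may carry much of the response. Methods that infer the missing parameters fall into two groups, according to whether they use the order of the system.

The first group fits a model of the given order. Finite-sample guarantees are known for the Ho-Kalman algorithm~\citep{oymak} and for related low-rank methods~\citep{lee}. On the negative side, \cite{lisunmo} and \cite{sun} show that recovering the poles is severely ill-conditioned when the order is high. These lower bounds concern state-space parameters, and a model with wrong poles may still predict well.

The second group dispenses with the order. For systems with real poles and $\ell_1$-bounded residues, \cite{limo} estimate each unobserved Markov parameter by a linear combination of the observed ones. The coefficients solve a regularized Chebyshev approximation problem. They give upper bounds on the error and report a better performance than Ho-Kalman on an example. On a convex class, affine estimators of a linear functional are minimax up to a constant~\citep{donoho}, so little can be gained over linear methods as long as the order is unrestricted.

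Approximation theory offers two corresponding kinds of extrapolation bounds. With a norm constraint alone, the error is a fractional power of the noise level~\citep{demanet}. The closest such result is due to \cite{brown}, who find the sharp power $\frac2\pi\arcsin\frac1\kappa$ for extrapolating completely monotone functions from $[0,1]$ to $\kappa>1$. They also solve the local problem at a single exponential. With a constraint on the number $n$ of exponentials alone, the noise is amplified by a factor exponential in $n$. See \cite{borwein} for real exponents and \cite{zhang} for recent bounds with imaginary exponents.

However, neither kind of bound settles the comparison between the two groups of methods. The first ignores $n$, and the second becomes vacuous once $n$ is a large multiple of the logarithm of the signal-to-noise ratio. Systems of order $n$ form a nonconvex class, and on such classes nonlinear estimators can be much better than linear ones~\citep{cai}. To our knowledge, the optimal error under both constraints together has not been determined.

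This paper determines its exponent for SISO systems with real poles, $\ell_1$-bounded residues and white Gaussian output noise. Let $T$ be the episode length, $\rho\le1$ the bound on the poles, and $e^{2L}$ the signal-to-noise ratio. Our contributions are the following.
\begin{itemize}
\item For finite samples, we prove that the worst-case extrapolation problem under an order constraint has exactly the value of a regularized Chebyshev problem on a shorter interval. This gives lower and upper bounds on the minimax error.
\item When $1\ll L\ll T$, $2n/L\to\nu\in(0,\infty]$ and $T\log(1/\rho)/L$ converges, we compute the minimax exponent of the Markov parameter with index $\kappa T$, for each fixed $\kappa>1$. It exceeds the exponent of the best linear algorithm exactly when $\nu<\infty$. The power of \cite{brown} appears as a boundary case.
\item In the same regime, with a positive limit of $T\log(1/\rho)/L$, we compute the exponent of the $\mathcal L_2$ error of all Markov parameters. It is the parametric one if and only if that limit is at least $\frac2\pi(\sum_{j\in\mathbb Z}e^{-\pi^2\nu j^2})^{-2}$.
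\end{itemize}

Section~\ref{sec:form} sets up the minimax problem. Section~\ref{sec:finite} treats finite samples, and Section~\ref{sec:asym} gives the exact exponents. Section~\ref{sec:num} evaluates the formulas, and Section~\ref{sec:concl} lists what remains open. The proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}
We study the SISO system
\begin{equation}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+v_t,
\end{equation}
where the $v_t$ are independent Gaussian variables with zero mean and known variance $R>0$. The system class and the experiment are those of \cite{limo}, with a bound on the order added and without process noise.

\begin{assumption}\label{ass:sys}
The Markov parameters are $H_k=CA^{k-1}B=C_m\sum_{j=1}^nc_j\lambda_j^{k-1}$, with $\lambda_j\in[-\rho,\rho]$ and $\sum_j|c_j|\le1$. The numbers $n$, $C_m>0$ and $\rho\in(0,1]$ are known.
\end{assumption}

\begin{assumption}\label{ass:data}
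The data consist of $N$ independent episodes. Each starts at rest, applies a unit impulse, and records $y_1,\dots,y_T$, where $T\ge2$.
\end{assumption}

For a real signed measure $\mu$, let $\|\mu\|$ be its total variation and $h_t(\mu)=\int\lambda^t\,d\mu$, with $0^0=1$. A system corresponds to $\mu=\sum_jc_j\delta_{\lambda_j}$, and $h_t(\mu)=H_{t+1}/C_m$. Denote by $\mathcal M_n$ the set of measures on $[-\rho,\rho]$ with at most $n$ atoms and $\|\mu\|\le1$. The normalized episode averages
\[
\tilde h_t=h_t(\mu)+\xi_t,\qquad 0\le t<T,
\]
are sufficient statistics, and the $\xi_t$ are independent $\mathcal N(0,\gamma)$ variables. Here and below,
\begin{equation}
\gamma\triangleq\frac{R}{C_m^2N},\qquad L\triangleq\frac12\log\frac T\gamma .
\end{equation}

Our goal is to determine the minimax errors
\begin{align}
\mathcal R_n(k)&\triangleq\inf_{\hat h}\sup_{\mu\in\mathcal M_n}\mathbb E\big(\hat h_k-h_k(\mu)\big)^2,\quad k\ge T,\\
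\mathcal E_n&\triangleq\inf_{\hat h}\sup_{\mu\in\mathcal M_n}\mathbb E\sum_{k\ge0}\big(\hat h_k-h_k(\mu)\big)^2,
\end{align}
where $\hat h$ ranges over all estimators. We write $\mathcal R_n^{\rm lin}(k)$ and $\mathcal E_n^{\rm lin}$ when $\hat h$ is restricted to linear functions of $\tilde h$.

\begin{remark}
The algorithm of \cite{limo} is linear except that its coefficients depend on a sample variance. That statistic is independent of $\tilde h$, and its law does not depend on $\mu$. By Jensen's inequality, the worst-case error of the algorithm is therefore at least $\mathcal R_n^{\rm lin}(k)$.
\end{remark}

\section{Minimax error in the finite-sample case}\label{sec:finite}
Fix $k\ge T$ and a set of indices $\mathcal T\subseteq\mathcal T_{\rm all}\triangleq\{0,\dots,T-1\}$. Let $\mathcal T_k$ consist of the indices in $\mathcal T_{\rm all}$ that have the parity of $k$. The following is the regularized problem of \cite{limo}, with an $\ell_2$ penalty and a variable left endpoint $\ell\in[0,\rho]$.

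\begin{problem}\label{prob:cheb}
\begin{equation}
V(\ell;\mathcal T)\triangleq\min_{\boldsymbol\alpha}\max_{\lambda\in[\ell,\rho]}\Big|\lambda^k-\sum_{t\in\mathcal T}\alpha_t\lambda^t\Big|^2+\gamma\|\boldsymbol\alpha\|_2^2 .
\end{equation}
\end{problem}

To bring in the order, let $\mathcal S_m$ be the set of measures $\mu$ on $[0,\rho]$ with fewer than $m$ sign changes. This means that $P\mu\ge0$ for some nonzero real polynomial $P$ of degree less than $m$. Every measure on $[0,\rho]$ with at most $m$ atoms belongs to $\mathcal S_m$.

\begin{problem}\label{prob:order}
With $\mathcal Q(\mu)\triangleq\|\mu\|^2+\gamma^{-1}\sum_{t\in\mathcal T}h_t(\mu)^2$,
\begin{equation}
W_m(\mathcal T)\triangleq\sup_{0\ne\mu\in\mathcal S_m}\frac{h_k(\mu)^2}{\mathcal Q(\mu)} .
\end{equation}
\end{problem}

We omit $\mathcal T$ when it is clear. Our upper bounds use the constrained least squares estimator
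\begin{equation}\label{eq:ls}
\hat h_k=h_k(\hat\mu),\quad \hat\mu\in\mathop{\rm argmin}_{\mu\in\mathcal M_n}\sum_{t<T}\big(\tilde h_t-h_t(\mu)\big)^2 .
\end{equation}
The next theorem, proved in Appendix~\ref{app:finite}, connects the two problems with each other and with the minimax error.

\begin{thm}\label{thm:finite}
Let Assumptions~\ref{ass:sys} and~\ref{ass:data} hold, and let $k\ge T$.

(a) For every $m\ge1$ and $\mathcal T$, Problem~\ref{prob:order} has a maximizer $\sum_{j=1}^dc_j\delta_{\lambda_j}$ with $d\le m$, $0\le\lambda_1<\dots<\lambda_d=\rho$ and weights of alternating signs, such that
\begin{equation}
W_m(\mathcal T)=V(\lambda_1;\mathcal T).
\end{equation}

(b) If $\gamma\le1$ and $L\ge1$, then
\begin{equation}\label{eq:sandwich}
\tfrac18W_{2n}(\mathcal T_{\rm all})\le\mathcal R_n(k)\le144L^2\,W_{2n}(\mathcal T_k).
\end{equation}
The estimator~\eqref{eq:ls} satisfies the upper bound. The lower bound already holds for systems with nonnegative poles and residues.

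(c) For every $n\ge1$, $\mathcal R_n^{\rm lin}(k)=V(0;\mathcal T_k)$.
\end{thm}

\begin{remark}
The order constraint allows poles anywhere. Nevertheless, by part (a), it has the same effect on the worst case as the prior knowledge that there are no fast poles in $[0,\lambda_1)$. By part (c), a linear algorithm cannot use this information.
\end{remark}

\section{Error exponents in the asymptotic scenario}\label{sec:asym}
We now consider sequences of problems in which the episodes are long and the poles may be slow.

\begin{assumption}\label{ass:asym}
Along the sequence, $\gamma\le1$, $L\to\infty$, $L/T\to0$, and
\[
\frac{T\log(1/\rho)}{L}\to a\in[0,\infty),\qquad\frac{2n}{L}\to\nu\in(0,\infty].
\]
\end{assumption}

\subsection{Error of a Single Markov Parameter}
The exponent is expressed through an auxiliary parameter $q\in[0,1)$. Put $Y(w)=\sqrt{(1-w^2)(1-qw^2)}$, and let
\[
K=\int_0^1\frac{dw}{Y(w)},\qquad E=\int_0^1\frac{1-qw^2}{Y(w)}\,dw
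\]
be the complete elliptic integrals. Let $K'$ and $E'$ be the same integrals with $1-q$ in place of $q$. Define
\begin{align}
p&=\min\Big\{1,\frac{a(2K-E)}{1-q+a((1+q)K-E)}\Big\},\label{eq:p}\\
\tau&=1/\max\{1,aK\},\\
J(w)&=p\frac{Y(w)}{w}+\int_0^w\frac{1-pq+(1-p)qs^2}{Y(s)}\,ds,\label{eq:J}\\
\mathfrak n(q)&=\frac{(1-pq)K'+(1-p)E'}{\pi J(1)},\qquad\mathfrak n(0)=\infty .
\end{align}
Our main result is proved in Appendix~\ref{app:exp}.

\begin{thm}\label{thm:exp}
Let Assumptions~\ref{ass:sys}--\ref{ass:asym} hold and let $k/T\to\kappa\in(1,\infty)$. There are unique $q\in[0,1)$ and $w\in(0,1)$ with
\begin{equation}\label{eq:qw}
\mathfrak n(q)=\nu,\qquad\tau(1-qw^2)=\kappa(1-q)w .
\end{equation}
Set $\theta_\nu(\kappa)\triangleq J(w)/J(1)$. Then
\begin{equation}
\begin{aligned}
\mathcal R_n(k)&=(\gamma/T)^{\theta_\nu(\kappa)+o(1)},\\
\mathcal R_n^{\rm lin}(k)&=(\gamma/T)^{\theta_\infty(\kappa)+o(1)},
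\end{aligned}
\end{equation}
and the estimator~\eqref{eq:ls} attains the first exponent. The function $\nu\mapsto\theta_\nu(\kappa)$ is continuous and strictly decreasing on $(0,\infty]$.
\end{thm}

Hence every linear algorithm is suboptimal by a power of the signal-to-noise ratio when $\nu<\infty$. When $\nu=\infty$, no algorithm gains any such power over the best linear one.

\begin{remark}\label{rem:a0}
For $a=0$ we have $p=0$, $\tau=1$ and
\[
\nu=\frac{K'+E'}{\pi(2K-E)},\quad\theta_\nu(\kappa)=\frac1{2K-E}\int_0^w\frac{1+qs^2}{Y(s)}\,ds .
\]
This formula joins the two kinds of bounds recalled in the introduction.
\begin{itemize}
\item At $\nu=\infty$ it gives $\theta_\infty(\kappa)=\frac2\pi\arcsin\frac1\kappa$, the power found by \cite{brown}.
\item As $q\to0$, we have $\pi^2\nu=\log(16/q)+2+o(1)$ and $\theta_\nu-\theta_\infty=q\sqrt{\kappa^2-1}/(2\pi\kappa^2)+O(q^2)$. The value of knowing the order thus decays exponentially as $\nu\to\infty$:
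\begin{equation}\label{eq:gain}
\theta_\nu(\kappa)-\theta_\infty(\kappa)\sim\frac{8e^2\sqrt{\kappa^2-1}}{\pi\kappa^2}\,e^{-\pi^2\nu}.
\end{equation}
\item As $q\to1$, the substitution $1-s^2=(1-q)r$ gives $1-\theta_\nu(\kappa)\sim\nu\,{\rm arcosh}(2\kappa-1)$. This is the noise amplification of a Chebyshev polynomial of degree $2n$.
\end{itemize}
\end{remark}

\begin{remark}
The minimization in~\eqref{eq:ls} is nonconvex, and we make no claim about its cost. If the poles and residues are nonnegative, one can instead minimize over all nonnegative measures on $[0,\rho]$ of mass at most one. This problem is convex and does not involve $n$. The polynomial $\prod_j(\lambda-\lambda_j)^2$, a standard certificate in moment problems~\citep{karlin}, shows that $\hat\mu-\mu\in\mathcal S_{2n+1}$. The proof of Theorem~\ref{thm:finite}(b) then bounds the error by $144L^2W_{2n+1}(\mathcal T_k)$. By~\eqref{eq:Wlim} below, this estimator attains the optimal exponent on that subclass for all $\nu$ simultaneously.
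\end{remark}

\subsection{Error of All Markov Parameters}
Estimating $h_0$ alone costs an error of order $\gamma$, which we call the parametric rate. The following theorem, proved in Appendix~\ref{app:all}, tells when the whole impulse response can be identified almost as accurately.

\begin{thm}\label{thm:all}
Let Assumptions~\ref{ass:sys}--\ref{ass:asym} hold with $a>0$. Let $\mathfrak n(q)=\nu$ and $\theta_\nu^*\triangleq J(\sqrt p)/J(1)\in(0,1]$. Then
\begin{equation}
\begin{aligned}
\mathcal E_n&=\gamma\,(T/\gamma)^{1-\theta^*_\nu+o(1)},\\
\mathcal E_n^{\rm lin}&=\gamma\,(T/\gamma)^{1-\theta^*_\infty+o(1)} .
\end{aligned}
\end{equation}
Moreover, $\theta_\nu^*=1$ if and only if
\begin{equation}\label{eq:astar}
a\ge a^*(\nu)\triangleq\frac2\pi\Big(1+2\sum_{j\ge1}e^{-\pi^2\nu j^2}\Big)^{-2}.
\end{equation}
\end{thm}

\begin{remark}
In units of $1/\log(1/\rho)$, the critical episode length is as follows.
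\begin{itemize}
\item Setting the unobserved parameters to zero leaves the worst-case tail $\rho^{2T}/(1-\rho^2)$, so truncation needs length at least $L$.
\item The best linear algorithm needs length $2L/\pi$.
\item The best algorithm needs length $a^*(\nu)L$. Jacobi's transformation gives $a^*(\nu)=2\nu(\sum_{j\in\mathbb Z}e^{-j^2/\nu})^{-2}$. For finite $\nu$ this length is thus below both $4n$ and $2L/\pi$, and it approaches them for small and large $\nu$, respectively.
\end{itemize}
\end{remark}

\begin{remark}
Suppose in addition that $\log T=o(L)$, so that a factor $T$ does not affect exponents. Since $\|\boldsymbol\alpha\|_2^2\le\|\boldsymbol\alpha\|_1^2\le T\|\boldsymbol\alpha\|_2^2$, the $\ell_1$-regularized algorithm of \cite{limo}, run with the true $\gamma$, then attains $\theta_\infty(\kappa)$. The exponents of $\mathcal R_n(k)$ and $\mathcal E_n$ also persist if the class is enlarged to allow zero-mean process noise with total output variance at most $R$. The lower bounds are inherited, and in the upper bounds~\eqref{eq:insample} is replaced by $\mathbb E\|\boldsymbol e\|^2\le4\mathbb E\|\boldsymbol\xi\|^2\le4T\gamma$.
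\end{remark}

\section{Numerical Results}\label{sec:num}
This section evaluates the formulas above. No simulation is involved. For $a=0$ and $\kappa=2$, Remark~\ref{rem:a0} gives the following rounded values.
\begin{center}
\begin{tabular}{c|ccccc}
$q$&0.99&0.9&0.5&0.1&0\\\hline
$\nu$&0.157&0.247&0.433&0.692&$\infty$\\
$\theta_\nu(2)$&0.72&0.58&0.41&0.34&$1/3$
\end{tabular}
\end{center}
At $\nu=0.157$, knowing the order more than doubles the exponent. At $\nu=0.692$, where $n$ is only about $0.17\log(T/\gamma)$, no algorithm improves the linear exponent by more than $0.01$. The critical length~\eqref{eq:astar} saturates just as quickly.
\begin{center}
\begin{tabular}{c|ccccc}
$\nu$&0.1&0.25&0.5&1&$\infty$\\\hline
$a^*(\nu)$&0.200&0.465&0.619&0.636&0.637
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:concl}
For SISO systems with real poles and bounded residues, an order constraint acts on the worst case like a restriction of the pole interval. For long episodes and slow poles, this yields the exact minimax exponents and the critical episode length. These show how much any algorithm can gain over linear Chebyshev identification. The exponents for $T$ comparable to $L$, which is the relevant scale for a fixed $\rho<1$, remain open, although Theorem~\ref{thm:finite} applies there. We have also not determined the factors $e^{o(L)}$.

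\appendix
\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}
Let $\Psi(\mu)=2h_k(\mu)-\mathcal Q(\mu)$. On any set of measures closed under real scalar multiplication, $\sup\Psi=\sup h_k^2/\mathcal Q$, and a maximizer of $\Psi$ satisfies
\begin{equation}\label{eq:scale}
h_k(\mu)=\mathcal Q(\mu)=\Psi(\mu).
\end{equation}
The functional $\Psi$ is weak-$*$ upper semicontinuous, and $\Psi(\mu)\le2\|\mu\|-\|\mu\|^2$. It therefore has a maximizer among the measures on $[\ell,\rho]$. It also has one in $\mathcal S_m$, which is closed under bounded weak-$*$ limits, as one sees by normalizing $P$ and passing to a subsequence. These maximizers are nonzero, because $\Psi(\eta\delta_\rho)>0$ for small $\eta>0$.

To a measure $\mu$ we attach the nonconstant polynomial
\[
g(\lambda)=\lambda^k-\gamma^{-1}\sum_{t\in\mathcal T}h_t(\mu)\lambda^t .
\]
In both problems, $(1+\eta\phi)\mu$ is admissible for bounded measurable $\phi$ and small $|\eta|$. Differentiating in $\eta$ shows that a maximizer has $g=\|\mu\|\,d\mu/d|\mu|$ almost everywhere with respect to $|\mu|$. It is thus finitely supported, say $\mu=\sum_{j=1}^dc_j\delta_{\lambda_j}$ with $\lambda_1<\dots<\lambda_d$ and $c_j\ne0$, and
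\begin{equation}\label{eq:kkt}
g(\lambda_j)=\|\mu\|\sgn c_j .
\end{equation}
For $\eta>0$ we also have
\begin{equation}\label{eq:add}
\Psi(\mu\pm\eta\delta_\lambda)\ge\Psi(\mu)+2\eta\big(\pm g(\lambda)-\|\mu\|\big)-O(\eta^2).
\end{equation}

\begin{lem}\label{lem:dual}
The maximum of $\Psi$ over measures on $[\ell,\rho]$ is $V(\ell)$. A finitely supported $\mu$ on $[\ell,\rho]$ attains it if and only if~\eqref{eq:kkt} holds and $|g|\le\|\mu\|$ on $[\ell,\rho]$.
\end{lem}
\begin{pf}
Necessity follows from~\eqref{eq:kkt} and~\eqref{eq:add}. For any $\boldsymbol\alpha$, put $g_{\boldsymbol\alpha}=\lambda^k-\sum_{t\in\mathcal T}\alpha_t\lambda^t$. Every measure $\mu'$ on $[\ell,\rho]$ satisfies
\[
\begin{aligned}
\Psi(\mu')&=2\int g_{\boldsymbol\alpha}\,d\mu'-\|\mu'\|^2\\
&\quad+\sum_{t\in\mathcal T}\big(2\alpha_th_t(\mu')-\gamma^{-1}h_t(\mu')^2\big)\\
&\le\max_{[\ell,\rho]}g_{\boldsymbol\alpha}^2+\gamma\|\boldsymbol\alpha\|_2^2 .
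\end{aligned}
\]
If $\mu$ meets the two conditions, equality holds for $\mu'=\mu$ and $\alpha_t=h_t(\mu)/\gamma$. This proves sufficiency and identifies the value.
\end{pf}

\subsection{Part (a)}
The argument counts zeros, as is usual for Chebyshev systems~\citep{karlin}. Sign changes of a sequence are counted after deleting its zeros.

A finitely supported measure lies in $\mathcal S_m$ exactly when its weights have fewer than $m$ sign changes. For one direction, put a root of $P$ at each change. For the other, suppose that $P$ alternates weakly on $m+1$ points. Its $m$-th divided difference is zero and is a sum of terms of one sign, so $P$ vanishes at all these points and $P=0$.

Let $\mu$ maximize $\Psi$ on $\mathcal S_m$. Since $h_k(\mu)>0$, we have $\lambda_d>0$. If $\beta=\rho/\lambda_d>1$, the measure $\sum_jc_j\beta^{-k}\delta_{\beta\lambda_j}$ has the same $h_k$ and a smaller $\mathcal Q$. Hence $\lambda_d=\rho$.

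Let $r$ adjacent pairs of weights have opposite signs, and let $r_0$ pairs have equal signs, so that $d=r+r_0+1$. Put $\iota=1$ if $\lambda_1>0$ and $\iota=0$ otherwise. Moving an atom in $(0,\rho)$ is admissible, so $g'$ vanishes at each of the $d-2+\iota$ such atoms. By~\eqref{eq:kkt} and Rolle's theorem, $g'$ also vanishes strictly between adjacent atoms of equal sign. Thus $g'$ has at least $r-1+2r_0+\iota$ positive zeros.

Next, the sequence
\begin{equation}\label{eq:seq}
c_1,\ (h_t(\mu))_{t\in\mathcal T}
\end{equation}
has at most $r$ sign changes. Indeed, if $\lambda_1>0$, the function $t\mapsto\sum_jc_j\lambda_j^t$ has at most $r$ real zeros by Descartes' rule, and it has the sign of $c_1$ near $-\infty$. The case $\lambda_1=0$ follows by moving $\lambda_1$ slightly, which preserves the signs of the nonzero entries.

If $\lambda_1=0$, then~\eqref{eq:kkt} forces $0\in\mathcal T$ and $h_0(\mu)c_1<0$, which uses up one sign change in~\eqref{eq:seq}. In both cases, therefore, $(h_t(\mu))_{t\in\mathcal T}$ has at most $r-1+\iota$ sign changes, and the coefficients of $g$ have at most $r+\iota$. By Descartes' rule, $g'$ has at most $r+\iota$ positive zeros. Comparing the two counts gives $r_0=0$. So the weights alternate, and $d=r+1\le m$.

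An atom of either sign can now be inserted between two adjacent atoms without creating a sign change. By~\eqref{eq:add}, $|g|\le\|\mu\|$ on $[\lambda_1,\rho]$. By Lemma~\ref{lem:dual}, $\mu$ maximizes $\Psi$ over \emph{all} measures on $[\lambda_1,\rho]$, and $W_m=V(\lambda_1)$.

\subsection{Part (b)}
For the lower bound we use Le Cam's two-point method. Suppose that two members of $\mathcal M_n$ differ by $\Delta$, where $\sum_{t<T}h_t(\Delta)^2\le\gamma$. Their data have Kullback-Leibler divergence at most $1/2$. By Pinsker's inequality, the minimum of the two densities has integral at least $1/2$. The two squared losses of any estimate add up to at least half the squared distance between the targets. Consequently,
\begin{equation}\label{eq:lecam}
\mathcal R_n(k)\ge\tfrac18h_k(\Delta)^2,\qquad\mathcal E_n\ge\tfrac18\sum_{t\ge0}h_t(\Delta)^2 .
\end{equation}
Take for $\Delta$ the maximizer of part (a) with $m=2n$ and $\mathcal T=\mathcal T_{\rm all}$, scaled so that $\mathcal Q(\Delta)=1$. Its weights alternate, so its positive and negative parts lie in $\mathcal M_n$. This gives the lower bound.

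For the upper bound, we first construct a subspace of $\mathbb R^T$ of dimension $D\le33L^2$ that lies within Euclidean distance $e^{-L}$ of every vector $(\lambda^t)_{t<T}$ with $|\lambda|\le1$. For $\lambda\ne0$, the function $z\mapsto|\lambda|^z$ is bounded by one on the disc with center and radius $3\cdot2^{j-1}$. On the block $2^j\le t<2^{j+1}$, its Taylor polynomial of degree $\lceil2L\rceil$ therefore has error at most $\frac12\,3^{-\lceil2L\rceil}\le e^{-2L}$. Take the span of the first unit vector and, on each block, of the polynomials of this degree and their products with $(-1)^t$. Since $T\le e^{2L}$, the distance is at most $e^{-L}$, and $D\le1+2(2L+2)(3L+1)\le33L^2$.

Let $\Pi$ be the orthogonal projection onto this subspace. Put $\Delta=\hat\mu-\mu$ and $\boldsymbol e=(h_t(\Delta))_{t<T}$. The optimality of $\hat\mu$ and the bound $\|\Delta\|\le2$ give
\[
\|\boldsymbol e\|^2\le2\langle\boldsymbol\xi,\boldsymbol e\rangle\le2\|\Pi\boldsymbol\xi\|\|\boldsymbol e\|+4e^{-L}\|\boldsymbol\xi\| .
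\]
Hence $\|\boldsymbol e\|^2\le4\|\Pi\boldsymbol\xi\|^2+8e^{-L}\|\boldsymbol\xi\|$, and
\begin{equation}\label{eq:insample}
\mathbb E\|\boldsymbol e\|^2\le(4D+8)\gamma\le140L^2\gamma .
\end{equation}
Replace each atom $c\delta_\lambda$ of $\Delta$ with $\lambda<0$ by $(-1)^kc\delta_{|\lambda|}$. The result lies in $\mathcal S_{2n}$, has norm at most $2$, and has the same moments as $\Delta$ at all indices with the parity of $k$. Thus
\[
h_k(\Delta)^2\le W_{2n}(\mathcal T_k)\big(4+\gamma^{-1}\|\boldsymbol e\|^2\big),
\]
and~\eqref{eq:insample} completes the proof.

\subsection{Part (c)}
The error of $\sum_t\alpha_t\tilde h_t$ is $(\int g_{\boldsymbol\alpha}d\mu)^2+\gamma\|\boldsymbol\alpha\|_2^2$. Its supremum over $\mathcal M_n$ is $\max_{[-\rho,\rho]}g_{\boldsymbol\alpha}^2+\gamma\|\boldsymbol\alpha\|_2^2$. Deleting the coefficients outside $\mathcal T_k$ replaces $g_{\boldsymbol\alpha}$ by its even or odd part, which increases neither term. The maximum can then be taken over $[0,\rho]$.

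\section{Proof of Theorem~\ref{thm:exp}}\label{app:exp}
By Theorem~\ref{thm:finite}, it suffices to find, for each interval $[\ell,\rho]$, the value $V(\ell)$ and the number of atoms of a maximizer. We read both from an extremal subharmonic function of the complexified time $t/T$, which we write as $z=x+iy$. The Riesz measure of a subharmonic function is its Laplacian divided by $2\pi$. For $\log|f|$ with $f$ analytic, it counts the zeros of $f$. We use the following published results.
\begin{itemize}
\item[(F1)] A sequence of subharmonic functions $U_j$ on a domain, locally uniformly bounded above, either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic $U$. Along such a subsequence, the Riesz measures converge vaguely, and $\limsup U_j(z_j)\le U(z)$ whenever $z_j\to z$ \citep[Theorem 4.1.9]{hor1}.
\item[(F2)] Let a subharmonic function be bounded above on a domain whose boundary contains a segment. If its upper limit is nonpositive at all but finitely many boundary points, counting $\infty$, then it is nonpositive \citep[Theorem 3.6.9]{ransford}.
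\item[(F3)] If $\phi$ is subharmonic on $\mathbb C$ and $\int|v|^2e^{-\phi}<\infty$, then $\bar\partial Z=v$ has a solution with $\int|Z|^2e^{-\phi}(1+|z|^2)^{-2}\le\int|v|^2e^{-\phi}$ \citep[Theorem 4.4.2]{hor2}.
\item[(F4)] A nonzero sum of at most $d$ terms $c_je^{-s_jz}$ with $s_j\in[0,s]$ has at most $d-1+\eta s/\pi$ zeros in the strip $|y|\le\eta$ \citep[Part III, No.~206.2]{polya}.
\end{itemize}

\subsection{The Extremal Function}
From~\eqref{eq:p}--\eqref{eq:J} we get $J(1)=(1-pq)K+(1-p)(K-E)>0$ and
\begin{equation}\label{eq:ident}
p=1\iff aK\ge1,\qquad a\tau J(1)=p(1-q).
\end{equation}
Since $(Y/w)'=(qw^4-1)/(w^2Y)$, we also have
\begin{equation}\label{eq:Jprime}
J'(w)=\frac{(w^2-p)(1+qw^2)}{w^2Y(w)} .
\end{equation}
Define
\[
\sigma=\frac{1-q}{\tau J(1)},\qquad S(q)=\frac{\sigma}{\sqrt q},\qquad b=\frac{2\tau\sqrt q}{1-q},
\]
so that $\sigma p=a$ and $S(0)=\infty$. Let $\Gamma=\{iy:|y|\ge b\}$. For $q>0$, put $X_q=\mathbb C$ and $\psi_q(z)=\max\{-ax,-S(q)x\}$. For $q=0$, put $X_0=\{x>0\}$ and $\psi_0(z)=-ax$. The map
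\begin{equation}\label{eq:map}
z=\frac{\tau}{1-q}\Big(\frac1w-qw\Big)
\end{equation}
sends $\{\re w>0\}\setminus[1,q^{-1/2}]$ conformally onto the domain $\Omega_q=X_q\setminus([0,\tau]\cup\Gamma)$. The cut corresponds to $[0,\tau]$, and the imaginary axis to $\Gamma$. Also, $x>0$ corresponds to $|w|<q^{-1/2}$, and $y>0$ to $\im w<0$.

Take the branch of $Y$ with $Y(0)=1$ that is analytic off $\pm[1,q^{-1/2}]$. The differential $J'(w)\,dw$ is purely imaginary along both sides of the cut and along the imaginary axis, and $J$ is odd near $0$. So $\re J$ is single-valued, equals $J(1)$ on the cut, and vanishes on the imaginary axis away from $0$. Therefore
\[
G_q(z)\triangleq-\re J(w)/J(1)
\]
is harmonic on $\Omega_q$ and extends continuously to $X_q$. It has the boundary values $-1$ on $(0,\tau]$ and $0$ on $\Gamma\setminus\{0\}$.

\begin{lem}\label{lem:G}
(i) $G_q$ is subharmonic on $X_q$ and nondecreasing in $|y|$. It satisfies $G_q\le\psi_q$, and $G_q\le-1$ on $(0,1]$. Its Riesz mass on the real axis is $\mathfrak n(q)$ and is carried by $(0,\tau)$. For $q>0$, $|G_q(z)-G_q(z')|=O(|z-z'|^{1/2})$ uniformly for $|z-z'|\le1$.

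(ii) If $U$ is subharmonic on $X_q$, $U\le\psi_q$, and $U\le-1$ on $(0,1)$, then $U\le G_q$. Equality at one point of $\Omega_q$ implies $U=G_q$.

(iii) $S$ and $\mathfrak n$ are continuous decreasing bijections from $[0,1)$ onto $(a,\infty]$ and $(0,\infty]$, respectively. For $\kappa>1$, $G_q(\kappa)$ is continuous and strictly decreasing in $q$.
\end{lem}
\begin{pf}
(i) By~\eqref{eq:Jprime} and~\eqref{eq:map},
\begin{equation}\label{eq:grad}
\begin{gathered}
(\partial_x-i\partial_y)G_q=\sigma\chi(w^2),\\
\chi(\omega)=\frac{\omega-p}{\sqrt{(1-\omega)(1-q\omega)}} .
\end{gathered}
\end{equation}
Let $\im\omega>0$. Since $p\le1$, both $-\arg(1-\omega)$ and $-\arg(1-q\omega)$ lie in $[0,\pi-\arg(\omega-p)]$, and the second is below the upper end. Thus $\chi$ maps the upper half-plane into itself. In particular, it increases on $(-\infty,1)$.

It follows that $\partial_yG_q>0$ in $\Omega_q\cap\{y>0\}$. As $G_q$ is even in $y$, the derivative $\partial_yG_q$ jumps upward across $(0,\tau)$. For $q>0$, a point $iy$ with $|y|>b$ has two imaginary preimages. The one reached from $x>0$ has the smaller modulus, hence the larger value of $\chi(w^2)$. So $\partial_xG_q$ jumps upward across $\Gamma$. The finitely many endpoints are removable by continuity, and $G_q$ is subharmonic.

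As $w\to0$, $J(w)=p/w+O(w)$. For $q>0$ and $w\to\infty$, $J'(w)=-\sqrt q+O(w^{-2})$, so $\re J=-\sqrt q\re w+o(1)$. There is no constant term because $\re J$ vanishes on the imaginary axis. With~\eqref{eq:ident}, these expansions give
\begin{equation}\label{eq:infty}
G_q(z)-\psi_q(z)\to0\quad\text{as }z\to\infty\text{ in }X_q .
\end{equation}
Monotonicity in $|y|$ now yields $G_q\le\psi_q$. If $\tau<1$, then $p=1$, and $G_q$ decreases on $[\tau,\infty)$ by~\eqref{eq:grad}. So $G_q\le-1$ on $(0,1]$ in all cases.

The Riesz measure has no atoms, since $G_q$ is finite. Its density on $(0,\tau)$ is $\partial_yG_q(x+i0)/\pi$, so its mass there is $(\pi J(1))^{-1}\int_1^{q^{-1/2}}|J'|\,dw$. This is infinite for $q=0$. For $q>0$, $J'$ has constant argument on one side of the cut, and $Y/w$ vanishes at both ends. The substitution $qw^2=1-(1-q)\sin^2\varphi$ gives $\int dw/|Y|=K'$ and $\int qw^2dw/|Y|=E'$ over the cut. By~\eqref{eq:J}, the mass is $\mathfrak n(q)$.

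For $q>0$, the gradient~\eqref{eq:grad} is bounded except near $z_0\in\{0,\tau\}$, where it is $O(|z-z_0|^{-1/2})$. This gives the H\"older estimate.

(ii) The function $\psi_q-G_q$ is bounded by~\eqref{eq:infty}. For $q=0$ we also use that $J=p\sqrt{1-w^2}/w+\arcsin w$ has bounded real part for large $w$. Apply (F2) to $U-G_q$ on $\Omega_q$, with the exceptional points $0$, $\tau$ and $\infty$. The equality case is the strong maximum principle. Both conclusions extend to $X_q$, because an inequality between subharmonic functions that holds almost everywhere holds everywhere.

(iii) Continuity and the limits at $q=0$ follow from the formulas. Let $q\to1$. If $a=0$, then $J(1)=2K-E\to\infty$, so $S\to0$ and $\mathfrak n\to0$. If $a>0$, then eventually $p=1$, so $S=a/\sqrt q\to a$ and $\mathfrak n=K'/(\pi K)\to0$.

The restriction of $G_q$ to $\{x>0\}$ determines $\tau$ through its Riesz measure and $b$ through its boundary zeros. It therefore determines $q$. If $S(q_1)\ge S(q_2)$, then (ii) gives $G_{q_2}\le G_{q_1}$. Hence $S$ is injective, and so decreasing. For $q_1<q_2$, (ii) now gives $G_{q_2}<G_{q_1}$ on $\Omega_{q_1}$, and in particular at $\kappa$. As $K$ increases, $\tau(q_2)\le\tau(q_1)$, and both functions equal $-1$ on $(0,\tau(q_2))$. By Hopf's lemma, $G_{q_1}$ has the strictly larger Riesz density there. Thus $\mathfrak n(q_1)>\mathfrak n(q_2)$.
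\end{pf}

\subsection{From Samples to Intervals}
\begin{lem}\label{lem:sample}
Let $L\to\infty$ and $L/T\to0$. Let $f_L$ be analytic and bounded by one on $\{x>0\}$, and let $L^{-1}\log|f_L|$ converge in $L^1_{\rm loc}$ to a subharmonic $U$. Let $c>0$ and let $I\subseteq(0,\infty)$ be an open interval. Suppose that $\sum|f_L(t/T)|^2\le Te^{-2cL}$, where the sum is over the integers $t\in TI$ of one parity, which may depend on $L$. Then $U\le-c$ on $I$.
\end{lem}
\begin{pf}
Fix $x_0\in I$ and $0<\eta\le x_0/20$ with $[x_0-3\eta,x_0+3\eta]\subset I$. Put $M=\lceil cL\rceil$ and $\delta=\eta/M$, and let $|x-x_0|<\eta$, $|y|<\eta$. For large $L$ and each $|j|\le M$, at least $\delta T/5$ sample points lie within $\delta/4$ of $x+j\delta$. One of them, $z_j$, satisfies $|f_L(z_j)|^2\le5\delta^{-1}e^{-2cL}$.

We interpolate $f_L$ at these $2M+1$ nodes. With $s=|y|/\delta$, we have $|z-z_l|^2\le\delta^2((|l|+1)^2+s^2)$ and $|z_j-z_l|\ge\delta(|j-l|-\frac12)$. Using $\prod_{l\ge1}(1+s^2/l^2)\le e^{\pi s}$ and $\prod_{l=1}^r(l-\frac12)\ge r!/(2r+1)$, we obtain
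\[
\begin{aligned}
\prod_{l\ne j}|z-z_l|&\le\delta^{2M}((M+1)!)^2e^{\pi s},\\
\prod_{l\ne j}|z_j-z_l|&\ge\delta^{2M}(M!)^2/(4M+1)^2 .
\end{aligned}
\]
The interpolant at $z$ is thus at most $L^{O(1)}e^{-cL+\pi s}$ in modulus. Hermite's formula on the circle with center $x$ and radius $18\eta$ bounds the remainder by $2\cdot8^{-2M-1}\le e^{-cL}$. Hence $U\le-c+\pi c|y|/\eta$ almost everywhere near $x_0$. The sub-mean inequality on shrinking discs gives $U(x_0)\le-c$.
\end{pf}

\subsection{The Problem on an Interval}
In the rest of this appendix, Assumption~\ref{ass:asym} holds, $z_L\triangleq k/T\to\kappa>1$, and $\mathcal T$ is $\mathcal T_k$ or $\mathcal T_{\rm all}$. Write $a_L=T\log(1/\rho)/L$ and $S_L(\ell)=T\log(1/\ell)/L$, with $S_L(0)=\infty$. The endpoint $\ell$ may vary along the sequence.

\begin{lem}\label{lem:construct}
If $q\in(0,1)$ and $\liminf S_L(\ell)>S(q)$, then $V(\ell)\ge e^{2LG_q(\kappa)-o(L)}$.
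\end{lem}
\begin{pf}
We use the standard $\bar\partial$ construction of an entire function with prescribed growth. On a small disc around $\kappa$, write $G_q=\re\Phi$, with $\Phi$ analytic and real on the real axis. Let $\beta$ be a fixed smooth cutoff supported in this disc and equal to one near $\kappa$. Apply (F3) with $\phi=2LG_q$ and $v=e^{L\Phi}\bar\partial\beta/(z-z_L)$, for which $\int|v|^2e^{-\phi}=O(1)$. Then $F=\beta e^{L\Phi}-(z-z_L)Z$ is entire, $F(z_L)=e^{LG_q(z_L)}$, and
\[
\int|F|^2e^{-2LG_q}(1+|z|^2)^{-3}=O(1).
\]
The sub-mean inequality on discs of radius $L^{-2}$ and the H\"older estimate give
\[
|F(z)|\le O(L^2)(1+|z|)^3e^{LG_q(z)} .
\]
Replacing $F(z)$ by $\frac12(F(z)+\overline{F(\bar z)})$, we may assume that $F$ is real on the real axis.

Let $F_1(z)=F(z)((1-e^{-z})/z)^5$. Since $G_q\le\psi_q$,
\[
|F_1(z)|\le\frac{O(L^2)}{(1+|z|)^2}\max\big\{e^{-aLx},e^{-(S(q)L+5)x}\big\}.
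\]
By the Paley-Wiener theorem, $F_1(z)=\int e^{-sz}\varrho(s)\,ds$, where $\varrho$ is real, is supported in $[aL,S(q)L+5]$, and satisfies $|\varrho|=O(L^2)$. Let $\mu$ be the image of $\varrho(s)\,ds$ under $s\mapsto\rho e^{-(s-aL)/T}$. For large $L$ it is supported in $[\ell,\rho]$, and
\[
\|\mu\|=O(L^3),\qquad h_t(\mu)=e^{(a-a_L)Lt/T}F_1(t/T).
\]
As $G_q\le-1$ on $[0,1]$, we have $|h_t(\mu)|\le e^{-L+o(L)}$ uniformly in $t<T$. So $\mathcal Q(\mu)\le e^{o(L)}$, while $h_k(\mu)=e^{LG_q(\kappa)+o(L)}$. Lemma~\ref{lem:dual} gives $V(\ell)\ge h_k(\mu)^2/\mathcal Q(\mu)$.
\end{pf}

\begin{lem}\label{lem:interval}
Let $q\in[0,1)$ and $S_L(\ell)\to S(q)$. Let $\mu=\sum_{j=1}^dc_j\delta_{\lambda_j}$ be any maximizer of $\Psi$ on $[\ell,\rho]$, and put
\[
f_L(z)=V(\ell)^{-1/2}\sum_{\lambda_j>0}c_j\lambda_j^{Tz}.
\]
Then $L^{-1}\log|f_L|\to G_q$ in $L^1_{\rm loc}(X_q)$, and
\[
\frac{\log V(\ell)}{2L}\to G_q(\kappa),\qquad\frac dL\to\mathfrak n(q).
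\]
\end{lem}
\begin{pf}
By~\eqref{eq:scale}, the coefficients of $f_L$ have $\ell_1$ norm at most one, and
\[
\sum_{0<t\in\mathcal T}f_L(t/T)^2\le Te^{-2L},\qquad f_L(z_L)=V(\ell)^{1/2}.
\]
So $U_L=L^{-1}\log|f_L|\le\psi_q+o(1)$ locally uniformly on $X_q$. By Lemmas~\ref{lem:sample} and~\ref{lem:G}(ii),
\begin{equation}\label{eq:limit}
U\le G_q\ \text{ for every subsequential limit $U$ of $U_L$.}
\end{equation}
Applying Lemma~\ref{lem:construct} with $q'>q$ and letting $q'\downarrow q$ gives $\liminf U_L(z_L)\ge G_q(\kappa)$. By (F1), every subsequence has a further subsequence with a limit $U$, and along it
\[
G_q(\kappa)\le\limsup U_L(z_L)\le U(\kappa)\le G_q(\kappa).
\]
Hence $U=G_q$ by Lemma~\ref{lem:G}(ii). This proves the first two claims.

We next bound $d$ from above, which is needed only for $q>0$. By Lemma~\ref{lem:dual}, $g'$ vanishes at the atoms in $(\ell,\rho)$, and there are at least $d-2$ of them. By Descartes' rule, $(h_t(\mu))_{t\in\mathcal T}$ then has at least $d-3$ sign changes. So $f_L$ has at least $d-3$ zeros in the compact set $[0,1]$. Convergence of the Riesz measures gives $\limsup d/L\le\mathfrak n(q)$.

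For the lower bound, fix $\epsilon\in(0,\tau)$ and $\eta>0$. Let $f_L^\flat$ consist of the terms of $f_L$ with $T\log(1/\lambda_j)\le2L/\epsilon$. On the rectangle $\epsilon<x<\tau$, $|y|<\eta$, we have $|f_L-f_L^\flat|\le e^{-2L}$ and $G_q\ge-1$. Thus $L^{-1}\log|f_L^\flat|\to G_q$ in measure there. These functions are nonpositive, so by (F1) they also converge in $L^1_{\rm loc}$. Let $\mathfrak n_\epsilon$ be the Riesz mass of $G_q$ on $(\epsilon,\tau)$. Then $f_L^\flat$ has at least $(\mathfrak n_\epsilon-o(1))L$ zeros in the rectangle, and (F4) gives
\[
\liminf\frac dL\ge\mathfrak n_\epsilon-\frac{2\eta}{\pi\epsilon}.
\]
Let $\eta\to0$, and then $\epsilon\to0$.
\end{pf}

\subsection{Completion of the Proof}
By Lemma~\ref{lem:G}(iii), $\mathfrak n(q)=\nu$ has a unique solution. The map~\eqref{eq:map} is a bijection from $(0,1)$ onto $(\tau,\infty)$, so $w$ in~\eqref{eq:qw} is unique, and $\theta_\nu(\kappa)=-G_q(\kappa)$. Continuity and strict monotonicity in $\nu$ follow from the same lemma. We claim that
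\begin{equation}\label{eq:Wlim}
\frac mL\to\nu\quad\Longrightarrow\quad\frac{\log W_m}{2L}\to G_q(\kappa).
\end{equation}

For the lower bound, take $q'>q$ and $\ell=e^{-S(q')L/T}$, which is less than $\rho$ for large $L$. By Lemma~\ref{lem:interval}, a maximizer on $[\ell,\rho]$ has $(\mathfrak n(q')+o(1))L<m$ atoms. Hence $W_m\ge V(\ell)=e^{2LG_{q'}(\kappa)+o(L)}$. Now let $q'\downarrow q$.

For the upper bound, take the maximizer of $\Psi$ on $\mathcal S_m$ from Appendix~\ref{app:finite}. It has $d\le m$ atoms and maximizes $\Psi$ over all measures on $[\lambda_1,\rho]$. Suppose that a subsequence of $S_L(\lambda_1)$ has a limit in $(S(q),\infty]$. This limit is $S(q'')$ for some $q''<q$. Lemma~\ref{lem:interval} then gives $d/L\to\mathfrak n(q'')>\nu$, which is impossible. Therefore $\ell=\min\{\lambda_1,e^{-S(q)L/T}\}$ satisfies $S_L(\ell)\to S(q)$, and
\[
W_m=V(\lambda_1)\le V(\ell)=e^{2LG_q(\kappa)+o(L)} .
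\]
This proves~\eqref{eq:Wlim}. With $m=2n$ and~\eqref{eq:sandwich}, we obtain the exponent of $\mathcal R_n(k)$. The exponent of $\mathcal R_n^{\rm lin}(k)$ follows from Theorem~\ref{thm:finite}(c) and Lemma~\ref{lem:interval} with $\ell=0$.

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}
\begin{pf}
Since $a>0$, we have $p>0$. By~\eqref{eq:Jprime}, the positive function $J$ has its unique minimum on $(0,1]$ at $\sqrt p$. Thus $\theta_\nu(\kappa)\ge\theta_\nu^*$ for all $\kappa>1$, and $\theta_\nu^*\le1$ with equality exactly when $p=1$. We must show that $\mathcal E_n=Te^{-2L\theta_\nu^*+o(L)}$.

\begin{itemize}
\item Upper bound
\end{itemize}
We use the estimator~\eqref{eq:ls}, and put $\bar\kappa=1+2/a$. By~\eqref{eq:insample}, the indices $k<T$ contribute at most $140L^2\gamma$. The indices $k>\bar\kappa T$ contribute at most $4\rho^{2\bar\kappa T}/(1-\rho^2)$, which is $O(\gamma)$ because $1-\rho^2\sim2aL/T$. For the remaining $O(T)$ indices, it suffices by Theorem~\ref{thm:finite}(b) to show that
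\begin{equation}\label{eq:unif}
\max_{T\le k\le\bar\kappa T}W_{2n}(\mathcal T_k)\le e^{-2L\theta_\nu^*+o(L)} .
\end{equation}
Pass to a subsequence along which the maximizing index satisfies $k/T\to\kappa\in[1,\bar\kappa]$. If $\kappa>1$, apply~\eqref{eq:Wlim}. If $\kappa=1$, use $W_{2n}\le V(0)$. The proof of~\eqref{eq:limit} did not use $\kappa>1$, so together with (F1) it gives $\limsup(2L)^{-1}\log V(0)\le G_0(1)\le-1$. This proves~\eqref{eq:unif}.

\begin{itemize}
\item Lower bound
\end{itemize}
Taking $\Delta=\sqrt\gamma\,\delta_0$ in~\eqref{eq:lecam} gives $\mathcal E_n\ge\gamma/8$, which settles the case $p=1$. If $p<1$, then $\tau=1$, and the image $\kappa$ of $\sqrt p$ under~\eqref{eq:map} exceeds one. Take $k=\lceil\kappa T\rceil$, $\mathcal T=\mathcal T_{\rm all}$, $q'>q$ and $\ell=e^{-S(q')L/T}$. Let $\mu$ and $f_L$ be as in Lemma~\ref{lem:interval} for $q'$. For large $L$, the measure $\Delta=V(\ell)^{-1/2}\mu$ has at most $2n$ atoms and $\mathcal Q(\Delta)=1$. It is thus a difference of two members of $\mathcal M_n$, and~\eqref{eq:lecam} gives
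\[
\mathcal E_n\ge\tfrac18\sum_{t\ge1}f_L(t/T)^2 .
\]
Let $c>-G_{q'}(\kappa)$. If the sum were at most $Te^{-2cL}$ along a subsequence, Lemma~\ref{lem:sample} with $I=(0,\infty)$ would give $G_{q'}(\kappa)\le-c$, a contradiction. So $\mathcal E_n\ge\frac18Te^{-2cL}$ for large $L$. Finally, $-G_{q'}(\kappa)\to\theta_\nu^*$ as $q'\downarrow q$.

\begin{itemize}
\item Linear estimators
\end{itemize}
The error of a linear estimator is convex in $\mu$, so its supremum over $\mathcal M_n$ does not depend on $n$. Hence $\mathcal E_n^{\rm lin}\ge\mathcal E_{n'}$ for every $n'$, and we may let $n'/L\to\infty$. Conversely, estimate the first $T$ parameters by $\Pi\tilde h$, whose error is at most $(D+1)\gamma$. Use the optimal linear estimator for $T\le k\le\bar\kappa T$, and zero afterwards. The proof of~\eqref{eq:unif}, with Lemma~\ref{lem:interval} in place of~\eqref{eq:Wlim}, bounds $V(0;\mathcal T_k)$ by $e^{-2L\theta_\infty^*+o(L)}$ uniformly in this range.

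\begin{itemize}
\item The threshold
\end{itemize}
Let $q_0\in[0,1)$ be the unique solution of $K'/(\pi K)=\nu$. Whenever $p=1$, we have $\mathfrak n=K'/(\pi K)$. So $p(q)=1$ implies $q=q_0$, and then $aK(q_0)\ge1$ by~\eqref{eq:ident}. Conversely, $aK(q_0)\ge1$ implies $p(q_0)=1$ and $\mathfrak n(q_0)=\nu$, so $q=q_0$. Therefore $\theta_\nu^*=1$ if and only if $a\ge1/K(q_0)$. Jacobi's identity
\[
K=\frac\pi2\Big(\sum_{j\in\mathbb Z}e^{-\pi j^2K'/K}\Big)^2
\]
\citep[Section 20.9(i)]{nist} shows that $1/K(q_0)=a^*(\nu)$.
\end{pf}

\end{document}
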